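# The approximation threshold of the maximum k-club problem in graphs of given density

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $k\ge2$ and every fixed edge density $0<\rho<1$, we determine the best approximation ratio achievable in polynomial time for the maximum $k$-club problem, assuming $\mathrm P\ne\mathrm{NP}$. We give an explicit function $\varphi_k$ and a polynomial algorithm that finds a $k$-club of at least $\varphi_k(\rho)n$ vertices in any $n$-vertex graph of density at least $\rho$. For every sufficiently small $\varepsilon>0$, exceeding this guarantee by more than $\varepsilon n$ is NP-hard, even when a $k$-club of $(1-\varepsilon)n$ vertices exists. Without any complexity assumption, $1/\varphi_k(\rho)$ is also the worst-case ratio on these graphs of the stable set bound and of the linear relaxation of the chain formulation. The algorithm rests on a Turán-type theorem for $k$-clubs.

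## 1. Introduction

This article examines how much a high edge density can help in solving the maximum $k$-club problem (M$k$CP). Let $G=(V,E)$ be an undirected graph with $n\ge2$ vertices and $m$ edges. Its *density* is $d(G)=m/\binom n2$. A set $S\subseteq V$ is a *$k$-club* if any two of its vertices are joined by a chain (a path) of at most $k$ edges in the induced subgraph $G[S]$. The M$k$CP asks for a largest $k$-club, whose size we denote by $\omega_k(G)$. If the chains may leave $S$, then $S$ is a *$k$-clique*. The size $\beta_k(G)$ of a largest $k$-clique is the *stable set bound* on $\omega_k(G)$, so called because the $k$-cliques are the stable sets of the auxiliary graph joining the pairs at distance more than $k$.

Bourjolly, Laporte and Pesant [3] proved the M$k$CP NP-hard, gave an integer formulation based on chains, and built a branch-and-bound algorithm around the stable set bound. On their random instances, difficulty was governed by density, and very dense graphs were solved almost at once. We ask what remains of this effect in the worst case.

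Several later results are relevant. The problem is NP-hard on graphs of diameter $k+1$ [2] and, for $k=2$, on graphs covered by three cliques [10], which are necessarily dense. It is NP-hard to decide whether a given $k$-club can be enlarged [13], or whether certain construction heuristics can be improved upon [11]. These results concern exact optimization. On general graphs, Asahiro et al. [1] proved that approximation within $n^{1/2-\varepsilon}$ is NP-hard for every $k\ge2$. This cannot extend to a fixed density $\rho$, since the closed neighborhood of a vertex of maximum degree already gives the ratio $1/\rho$. To our knowledge, the best ratio at a given density has not been determined before.

To state the answer, define for $0<x\le1$

$$\psi_k(x)=\begin{cases}x&\text{if }k=2\text{ and }x\le 1/2,\\ qx^2+(1-qx)^2,\quad q=\lfloor 1/x\rfloor,&\text{otherwise.}\end{cases}$$

This is a continuous increasing bijection of $(0,1]$, with inverse

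$$\varphi_k(\rho)=\begin{cases}\rho&\text{if }k=2\text{ and }\rho\le 1/2,\\[2pt] \dfrac1{q+1}\left(1+\sqrt{\dfrac{(q+1)\rho-1}{q}}\right),\quad q=\lfloor 1/\rho\rfloor,&\text{otherwise.}\end{cases}\tag{1}$$

In particular, $\varphi_k(\rho)=(1+\sqrt{2\rho-1})/2$ for all $k\ge2$ when $\rho\ge1/2$. For fixed $k\ge2$ and $0<\rho<1$, we show that on graphs of density at least $\rho$ the ratio $1/\varphi_k(\rho)$ is achievable in polynomial time, and that no smaller constant is achievable unless $\mathrm P=\mathrm{NP}$.

The hardness persists when almost all vertices form a $k$-club. In this respect $k$-clubs differ from $k$-cliques. If $\beta_k(G)\ge(1-\varepsilon)n$, then deleting the ends of a maximal matching of the auxiliary graph leaves a $k$-clique of at least $(1-2\varepsilon)n$ vertices. Our reduction must therefore use the requirement that chains stay inside the solution.

The algorithm comes from an extremal question: how many edges force a $k$-club of more than $s$ vertices? Large subgraphs of small diameter have been studied in edge-colored complete graphs [6] and in edge decompositions [8]. For $k\ge3$, the number we obtain is the same as the one found by Faudree and Schelp [7] for a path on $s+1$ vertices. We know of no earlier statement of it for $k$-clubs.

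Throughout, $N[v]$ is the closed neighborhood of $v$, and $\mu(G)=\sum_v|N[v]|=2m+n$. A direct computation gives

$$0\le \mu(G)/n^2-d(G)\le 1/n.\tag{2}$$

Section 2 contains the reduction, which is applied in Section 3 to the two upper bounds arising from [3]. The algorithm is presented in Section 4. Section 5 combines these results, and Section 6 concludes.

## 2. Complexity analysis

We reduce from 3-SAT with three distinct literals per clause [9]. The plan is to start from a dense graph whose $k$-cliques are as small as possible, and to connect its distant parts by a sparse system of chains labeled with literals. A $k$-club will be able to take many vertices from two distant parts only by exhibiting a satisfying assignment. Two preliminary facts are needed.

**Lemma 1.** *For $k\ge2$, odd $s$ and $r\ge s$, there is a graph $R$ on $r$ vertices with $\mu(R)=\psi_k(s/r)\,r^2$ and $\beta_k(R)\le s$.*

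**Proof.** If $k\ge3$ or $r<2s$, take $\lfloor r/s\rfloor$ disjoint cliques of size $s$ and one clique on the remaining vertices.

Otherwise, join two elements of $\mathbb Z_r$ when their circular distance is at most $(s-1)/2$. Then $\mu(R)=rs$, and the elements of a 2-clique are pairwise at circular distance at most $s-1$. We bound their number as in Katona [12]. We may assume that $0$ is one of them. The others lie in the $s-1$ pairs $\{i,i-s\}$, $1\le i<s$. As $r\ge2s$, each pair is at circular distance $s$ and contributes at most one element. □

The second fact is a standard bound on incidences between points and lines; see, for example, [15].

**Lemma 2.** *Let $p$ be prime, $\lambda\in\mathbb F_p$, and $X,Y\subseteq\mathbb F_p^2$ with $|X||Y|>p^3$. Then $b_2-a_1b_1-a_2=\lambda$ for some $a\in X$ and $b\in Y$.*

**Proof.** Choose $a$ uniformly in $\mathbb F_p^2$ and let $Z$ count the $b\in Y$ satisfying the equation. Each $b$ does so with probability $1/p$. The events for $b\ne b'$ are independent if $b_1\ne b'_1$ and disjoint otherwise. Hence $\operatorname{Var}Z\le\mathbb EZ=|Y|/p$, and Chebyshev's inequality gives $\Pr(Z=0)\le p/|Y|$. Thus $Z=0$ for at most $p^3/|Y|<|X|$ values of $a$. □

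Fix $k\ge2$, $0<\rho<1$ and $\varepsilon>0$. Since $\psi_k$ is continuous and increasing, we can choose an odd $s$ and an integer $r>s$ with $s/r$ slightly larger than $\varphi_k(\rho)$, and then a rational $\eta\in(0,\varepsilon)$, such that

$$s/r+2\eta\le\varphi_k(\rho)+\varepsilon,\qquad \rho+3\eta\le\psi_k(s/r)\le\rho+\varepsilon-3\eta.\tag{3}$$

Let $R$ be the graph of Lemma 1, with vertices $1,\dots,r$. These choices do not depend on the input.

Given a formula $\Phi$ with $h$ clauses, let $p$ be the smallest prime with $p\ge\max\{h,4/\eta^2\}$. List the clauses as $K_\lambda$, $\lambda\in\mathbb F_p$, with repetitions if necessary, so that every clause appears. We construct three graphs $\Gamma$, $\Gamma^*$ and $G$ in turn.

For each vertex $i$ of $R$, the graph $\Gamma$ has a *class* $Q_i=\{i\}\times\mathbb F_p^2$ of *terminals*. Distinct terminals $u\in Q_i$ and $v\in Q_j$ are adjacent if $i=j$ or if $(i,j)$ is an edge of $R$. Call $Q_i$ and $Q_j$ *far* if the distance between $i$ and $j$ in $R$ exceeds $k$, possibly being infinite.

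Let $Q_i$ and $Q_j$ be far, with $i<j$. Give each pair of terminals $u=(i,a)$, $v=(j,b)$ the *label* $\lambda=b_2-a_1b_1-a_2$. For each of the three literals of $K_\lambda$, add a chain of length $k$ from $u$ to $v$ with new interior vertices. We call it a *route* carrying that literal. The *marker* of the route is its vertex next to $u$ if the literal is positive, and its vertex next to $v$ if the literal is negative. This completes $\Gamma$.

Two kinds of pairs of vertices of $\Gamma$ are declared *critical*:

- two terminals in far classes;
- the markers of two vertex-disjoint routes that join the same two classes and carry complementary literals.

**Lemma 3.** *In $\Gamma$, the only chains of length at most $k$ joining a critical pair of terminals are its three routes. No chain of length at most $k$ joins a critical pair of markers.*

**Proof.** Interior vertices of routes have degree 2. A chain between terminals that enters the interior of a route therefore contains the whole route, and equals it if its length is at most $k$. A chain between far classes that uses terminals only projects to a walk in $R$, so its length exceeds $k$.

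Now consider a critical pair of markers. Let the positive route go from $u\in Q_i$ to $v\in Q_j$, and the negative one from $u'\in Q_i$ to $v'\in Q_j$, where $i<j$. A chain between the markers leaves the first route at $u$ after one edge, or at $v$ after $k-1$ edges. It ends with one edge from $v'$, or with $k-1$ edges from $u'$. If the two terminals used are $u$ and $v'$, its length is at least $k+2$ by the first part. In the other three cases its length is at least $1+(k-1)+1$, because the four terminals are distinct. □

To obtain $\Gamma^*$, we add to $\Gamma$ the construction of [3, Section 2], applied to all noncritical pairs. Each noncritical pair of distinct vertices, adjacent or not, receives a new chain of length $k$, called its *link*. If $k$ is even, the middle vertices of all links are made pairwise adjacent. If $k$ is odd, the two middle vertices of every link are joined to one new hub. The new vertices are called *artificial* and form the set $\tilde V$.

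Every vertex of $\Gamma$ is an end of some link, since it has a neighbor and critical pairs are nonadjacent. The following observations are essentially those of [3].

1. *Two artificial vertices are within distance $k-1$ in $\Gamma^*[\tilde V]$.* Each is within $k/2-1$ of a middle vertex if $k$ is even, and within $(k-1)/2$ of the hub if $k$ is odd.
2. *A vertex of $\Gamma$ is joined to any artificial vertex by a chain of length at most $k$ with artificial interior.* It reaches a middle vertex in $k/2$ steps if $k$ is even, and the hub in $(k+1)/2$ steps if $k$ is odd.
3. *A chain between distinct vertices of $\Gamma$ whose interior is nonempty and artificial has length at least $k$, with equality only if it is a link.* From each end, it must follow a link for $\lfloor k/2\rfloor$ edges to a middle vertex. For even $k$, the two middle vertices reached coincide only if the links do. For odd $k$, they are distinct, and they are adjacent only if the links coincide.

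**Lemma 4.** *Call a vertex set $S$ of $\Gamma$ feasible if every critical pair in $S$ is within distance $k$ in $\Gamma[S]$. If $S$ is feasible, then $S\cup\tilde V$ is a $k$-club of $\Gamma^*$. If $S^*$ is a $k$-club of $\Gamma^*$, then $S^*\setminus\tilde V$ is feasible.*

**Proof.** The first statement follows from observations 1 and 2 and the presence of the links. By observation 3, a chain of length at most $k$ joining a critical pair contains no artificial vertex, which gives the second. □

Finally, let $z$ be the number of nonterminal vertices of $\Gamma^*$ and put $W=\lceil z/\eta\rceil$. The graph $G$ is obtained by replacing each terminal with a clique of $W$ *copies*, which inherit its adjacencies. A $k$-club of $G$ projects to a $k$-club of $\Gamma^*$, and the full preimage of a $k$-club of $\Gamma^*$ is a $k$-club of $G$.

**Proposition 1.** *For fixed $k\ge2$, $0<\rho<1$ and $\varepsilon>0$, the graph $G$ is constructed in polynomial time, is connected, and has density in $[\rho,\rho+\varepsilon]$. If $\Phi$ is satisfiable, then $\omega_k(G)\ge(1-\varepsilon)n$. Otherwise, $\omega_k(G)\le(\varphi_k(\rho)+\varepsilon)n$.*

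**Proof.** The construction is polynomial since $p=O(h)$, and connectivity follows from observations 1 and 2. We have $n=Wrp^2+z$, $z\le\eta n$ and $1/n\le\eta$. The copies induce a graph whose value of $\mu$ is $\psi_k(s/r)(Wrp^2)^2$. Hence

$$\psi_k(s/r)(1-\eta)^2\le\mu(G)/n^2\le\psi_k(s/r)+2\eta,$$

and the claim on the density follows from (2) and (3).

Suppose that $\Phi$ has a satisfying assignment. Take all terminals and, for each critical pair of terminals, one route carrying a true literal. This set contains no critical pair of markers, so it is feasible. By Lemma 4, some $k$-club of $G$ contains all the copies, of which there are at least $(1-\eta)n$.

Conversely, take any $k$-club of $G$, project it to $\Gamma^*$ and remove the artificial vertices. The resulting set $S$ is feasible. Call a class *heavy* if more than $2p^{3/2}$ of its terminals lie in $S$, and suppose that two far classes are heavy.

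For each $\lambda\in\mathbb F_p$ in turn, select a pair with label $\lambda$ consisting of one unused terminal of $S$ from each of the two classes. This is possible by Lemma 2, because more than $2p^{3/2}-p\ge p^{3/2}$ unused terminals always remain on each side. By Lemma 3, $S$ contains a route for each selected pair. These $p$ routes are vertex-disjoint, so by the same lemma no two of them carry complementary literals. They carry a literal of every clause, and therefore $\Phi$ is satisfiable.

Thus, if $\Phi$ is unsatisfiable, the heavy classes correspond to a $k$-clique of $R$, and there are at most $s$ of them. The size of the $k$-club is then at most

$$W(sp^2+2rp^{3/2})+z\le\left(\frac sr+\frac2{\sqrt p}+\eta\right)n\le(\varphi_k(\rho)+\varepsilon)n.\qquad\square$$

## 3. Upper bounds

The chain formulation of [3] has a variable $x_v$ for each vertex and a variable $y_t$ for each chain $t$ of length at most $k$. Write $\mathcal C_{uv}$ for the set of such chains joining $u$ and $v$. Its linear relaxation maximizes $\sum_v x_v$ over variables in $[0,1]$ subject to

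$$\sum_{t\in\mathcal C_{uv}}y_t\ge x_u+x_v-1\qquad\text{for all nonadjacent }u\ne v,\tag{4}$$

$$y_t\le x_v\qquad\text{for every chain }t\text{ and every vertex }v\text{ of }t.\tag{5}$$

An empty sum is zero. Denote the optimal value by $\mathrm{LP}_k(G)$. On the graphs of Section 2, both this bound and the stable set bound are close to the trivial bound $n$.

**Proposition 2.** *For all $k\ge2$, $0<\rho<1$ and $\varepsilon>0$, there is a connected graph $G$ with density in $[\rho,\rho+\varepsilon]$ such that $\omega_k(G)\le(\varphi_k(\rho)+\varepsilon)n$, while $\beta_k(G)$ and $\mathrm{LP}_k(G)$ are both at least $(1-\varepsilon)n$.*

**Proof.** Apply Proposition 1 to an unsatisfiable formula. Any two terminals are joined by a route or a link, so the copies form a $k$-clique.

Set $x_v=1/2$ on the interior vertices of routes and $x_v=1$ elsewhere. Let $y_t$ be the smallest value of $x$ on $t$, so that (5) holds. Consider nonadjacent vertices $u$ and $v$. If they do not come from a critical pair, some chain in $\mathcal C_{uv}$ has artificial interior and contributes $\min\{x_u,x_v\}\ge x_u+x_v-1$ to (4). If they come from a critical pair of terminals, the three routes contribute $3/2$. If they are a critical pair of markers, the right-hand side of (4) is zero. The solution is thus feasible, and its value is at least the number of copies. □

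## 4. Algorithm

We first treat $k=2$, and then use this case to start an induction for $k=3$. Since a 3-club is a $k$-club for every $k\ge3$, no other case is needed. The graphs in this section need not be connected.

The DROP heuristic used in [3] deletes one vertex at a time, and each deletion may destroy chains on which other vertices depend. We instead maintain a *core* $C\subseteq V$ and rely only on chains of length at most 2 that it provides. Vertices leave the core one or two at a time, and some of them are returned to the solution at the end.

Let $H_C$ be the graph on $V$ in which distinct vertices $u$ and $w$ are adjacent when $N[u]\cap N[w]\cap C=\emptyset$. The notation $N[\cdot]$ always refers to $G$. Three properties are immediate.

- (P1) If $C'\subseteq C$, then every edge of $H_C$ is an edge of $H_{C'}$.
- (P2) If $y\in C$, then $N[y]$ is stable in $H_C$.
- (P3) A stable set of $H_C$ containing $C$ is a 2-club of $G$.

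A *cover* of a set $L$ in $H_C$ is a collection of vertex-disjoint edges and odd cycles of $H_C$ whose vertex sets partition $L$. Put $M_{uv}=1$ if $u\in N[v]$ and $M_{uv}=-1$ otherwise, and let $M(X,Y)=\sum_{u\in X,\,v\in Y}M_{uv}$. Then $M(V,V)=2\mu(G)-n^2$. A stable set contains at most half the vertices of an edge or a cycle, so (P2) gives

$$M(\{y\},L)\le0\quad\text{whenever }y\in C\text{ and }L\text{ has a cover in }H_C.\tag{6}$$

This holds whether or not $L$ meets $C$.

Call $C$ *admissible* if $L=V\setminus C$ has a cover in $H_C$ and $M(L,L)\le0$. The set $C=V$ is admissible.

**Lemma 5.** *Let $C$ be admissible, $L=V\setminus C$ and $Y\subseteq C$. If $L\cup Y$ has a cover in $H_C$, then $C\setminus Y$ is admissible.*

**Proof.** The cover remains valid by (P1). Moreover,

$$M(L\cup Y,L\cup Y)=M(L,L)+M(Y,L)+M(Y,L\cup Y).$$

The first term is nonpositive by assumption, and the other two by (6). □

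The next lemma is the usual alternating forest argument [5], in its version for fractional matchings; see [4,14]. We include the proof for completeness.

**Lemma 6.** *Given a cover of $L=V\setminus C$ in $H_C$, one can find in polynomial time either*

*(a) a nonempty set $Y\subseteq C$ and a cover of $L\cup Y$ in $H_C$, or*

*(b) disjoint sets $A,B\subseteq L$, perfectly matched to each other in $H_C$, such that every $H_C$-neighbor of a vertex of $C\cup B$ lies in $A$.*

**Proof.** Grow a forest whose roots are the vertices of $C$, starting with $A=B=\emptyset$. The vertices of $C\cup B$ are called *outer*. Each vertex of $A$ will have exactly one child, namely its partner in the cover, which lies in $B$. The chain from a root to an outer vertex $u$ therefore has even length and alternates between edges outside and inside the cover. *Switching to $u$* means exchanging these two kinds of edges, which covers every vertex of this chain except $u$.

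If $H_C$ has no edge $(u,w)$ with $u$ outer and $w\notin A$, we have (b). Otherwise take such an edge. There are four cases.

1. The vertex $w$ is outside the forest and lies on a single edge $(w,w')$ of the cover. Attach $w$ to $u$ and $w'$ to $w$, add $w$ to $A$ and $w'$ to $B$, and continue.
2. The vertex $w$ lies on an odd cycle of the cover. Switch to $u$, add the edge $(u,w)$, and split the rest of the cycle into edges.
3. The vertex $w$ is outer and belongs to another tree. Switch to $u$ and to $w$, and add the edge $(u,w)$.
4. The vertex $w$ is outer and belongs to the same tree. The last common ancestor $v$ of $u$ and $w$ is outer, so the edge $(u,w)$ closes an odd cycle through $v$. Switch to $v$, and replace the cover edges on this cycle by the cycle itself.

Case 1 occurs at most $n/2$ times. Each of the other cases gives (a), with $Y$ consisting of one or two roots. □

**Proposition 3.** *In any graph $G$, a 2-club of size at least $\mu(G)/n$ can be found in polynomial time. If $2\mu(G)>n^2$, so can a 2-club of size at least*

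$$\frac{n+\sqrt{2\mu(G)-n^2}}2.$$

**Proof.** A largest closed neighborhood gives the first statement.

For the second, start from $C=V$ and apply Lemma 6, replacing $C$ by $C\setminus Y$ each time (a) occurs. By Lemma 5, $C$ stays admissible. It stays nonempty because $M(V,V)>0$. Outcome (b) is therefore reached within $n$ rounds. Let $L=V\setminus C$ at that point, choose $y\in C$ maximizing $|N[y]\cap L|$, and return

$$S=C\cup B\cup\bigl((N[y]\cap L)\setminus(A\cup B)\bigr).$$

By (b) and (P2), $S$ is stable in $H_C$, so it is a 2-club by (P3). The stable set $N[y]$ contains at most one end of each edge matching $A$ to $B$. Consequently $|N[y]\cap(A\cup B)|\le|B|$, and $|S|\ge|C|+|N[y]\cap L|$.

Put $a=-M(\{y\},L)=|L|-2|N[y]\cap L|$, which is nonnegative by (6). The last inequality becomes

$$2|S|-n\ge|C|-a.$$

By the choice of $y$, we have $M(C,L)\le-a|C|$. Hence

$$0<2\mu(G)-n^2=M(C,C)+2M(C,L)+M(L,L)\le|C|^2-2a|C|\le(|C|-a)^2.$$

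This shows both that $|C|>2a$ and that $|C|-a\ge\sqrt{2\mu(G)-n^2}$. □

We now turn to $k=3$. For $s\ge1$, write $n=qs+b$ with $0\le b<s$, and let

$$f(n,s)=qs^2+b^2=ns-b(s-b).$$

By convexity, $f(n,s)$ is the largest sum of squares of the parts in a partition of $n$ into parts of size at most $s$. Therefore

$$f(n-j,s)+j^2\le f(n,s)\qquad\text{for }1\le j\le\min\{n,s\}.\tag{7}$$

**Proposition 4.** *If $\mu(G)>f(n,s)$, then a 3-club of more than $s$ vertices can be found in polynomial time.*

**Proof.** We use induction on $n$. Since $\mu(G)\le n^2$, the hypothesis forces $n>s$. If $n\le2s$, then $f(n,s)=s^2+(n-s)^2$, so $2\mu(G)-n^2>(2s-n)^2$. Proposition 3 then gives a 2-club of more than $s$ vertices.

Assume that $n>2s$, and let $T=N[u]$ be a largest closed neighborhood. Then

$$|T|\ge\frac{\mu(G)}n>s-\frac{s^2}{4n}>\frac{7s}8.$$

The set $T$ is a 3-club, and so is $N[w]\cup N[y]$ for every edge $(w,y)$. If one of these sets has more than $s$ vertices, we return it. Otherwise $\delta=s-|T|$ satisfies $0\le\delta<s/8$, and

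$$|N[w]\cup N[y]|\le s\qquad\text{for every edge }(w,y).\tag{8}$$

Applying (8) to the edges at $u$ shows that every $w\in T$ has at most $\delta$ neighbors outside $T$.

We will construct a set $T'\supseteq T$ such that

$$|T'|\le s\qquad\text{and}\qquad\mu(G)-\mu(G-T')\le|T'|^2.\tag{9}$$

By (7), the smaller graph $G-T'$ then satisfies the hypothesis. Its 3-clubs are 3-clubs of $G$, so one recursive call completes the algorithm. Let

$$Y=\{y\notin T:\ |N[y]\setminus T|\le s/2\}.$$

*Case 1: $|Y|\ge\delta$.* Let $T'$ consist of $T$ and $\delta$ vertices of $Y$, so that $|T'|=s$. Deleting $T$ lowers $\mu$ by

$$\sum_{w\in T}\bigl(|N[w]|+|N[w]\setminus T|\bigr)\le|T|(|T|+\delta)=|T|s.$$

Each subsequent deletion of a vertex $y\in Y$ lowers it by at most $2|N[y]\setminus T|\le s$. The total decrease is at most $s^2$, as required.

*Case 2: $|Y|<\delta$.* Let $T'=T\cup Y$, so that $|T'|<s$. If $c$ edges leave $T'$ and $\bar c$ pairs of distinct vertices of $T'$ are nonadjacent, then

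$$\mu(G)-\mu(G-T')=|T'|^2-2\bar c+2c.$$

It remains to show that $c\le\bar c$.

Suppose that $w\in T$ has a neighbor $y\notin T'$. Then $|N[y]\setminus T|>s/2$, and (8) gives $|N[w]\cap T|<s/2$. Thus $|T\setminus N[w]|>3s/8>2\delta$, whereas at most $\delta$ edges leave $T'$ at $w$. Summing over such $w$ counts each nonadjacent pair at most twice. The edges leaving $T'$ from $T$ are therefore no more numerous than the nonadjacent pairs inside $T$.

For $w\in Y$, the inequality $|N[w]|\le|T|$ gives $|N[w]\setminus T|\le|T\setminus N[w]|$. Hence the edges leaving $T'$ from $Y$ are no more numerous than the nonadjacent pairs between $Y$ and $T$. Adding the two counts yields $c\le\bar c$, and (9) follows. □

## 5. Worst-case results

The bounds of the preceding sections match at every fixed density.

**Proposition 5.** *Fix $k\ge2$ and $0<\rho<1$, and consider the graphs of density at least $\rho$.*

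*(a) A $k$-club of size at least $\varphi_k(\rho)n$ can be found in polynomial time. In particular, the M$k$CP can be approximated within $1/\varphi_k(\rho)$.*

*(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm achieves a smaller constant ratio, even on connected graphs.*

*(c) The suprema of $\beta_k(G)/\omega_k(G)$ and of $\mathrm{LP}_k(G)/\omega_k(G)$ both equal $1/\varphi_k(\rho)$.*

**Proof.** By (2), $\mu(G)\ge\rho n^2$. For $k=2$, part (a) follows from Proposition 3. For $k\ge3$, let $s=\lceil\varphi_k(\rho)n\rceil-1$. If $s=0$, a single vertex suffices. Otherwise $f(n,s)=\psi_k(s/n)n^2<\rho n^2$, and Proposition 4 applies.

Given a ratio $\gamma<1/\varphi_k(\rho)$, choose $\varepsilon>0$ with $(1-\varepsilon)/\gamma>\varphi_k(\rho)+\varepsilon$. An algorithm with ratio $\gamma$ would separate the two cases of Proposition 1 and so decide 3-SAT. This proves (b).

Both upper bounds are at most $n$, so by (a) the suprema in (c) are at most $1/\varphi_k(\rho)$. Proposition 2 gives the reverse inequality. □

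Table 1 lists some values of the optimal ratio, computed from (1). For $k=2$ and $\rho\le1/2$, a range containing every density tested in [3] for that value of $k$, no polynomial algorithm guarantees a better constant ratio than a largest closed neighborhood unless $\mathrm P=\mathrm{NP}$. Just above $\rho=1/2$, the optimal ratio falls with infinite slope.

**Table 1.** Optimal ratio $1/\varphi_k(\rho)$, compared with the elementary guarantee $1/\rho$

| $\rho$ | $1/\rho$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| 0.15 | 6.667 | 6.667 | 6.414 |
| 0.30 | 3.333 | 3.333 | 3.179 |
| 0.40 | 2.500 | 2.500 | 2.279 |
| 0.50 | 2.000 | 2.000 | 2.000 |
| 0.51 | 1.961 | 1.752 | 1.752 |
| 0.60 | 1.667 | 1.382 | 1.382 |
| 0.75 | 1.333 | 1.172 | 1.172 |
| 0.90 | 1.111 | 1.056 | 1.056 |

Propositions 3 and 4 also give exact extremal numbers.

**Proposition 6.** *Let $1\le s<n$ and $n=qs+b$ with $0\le b<s$. Let $\mathrm{ex}_k(n,s)$ be the largest number of edges in an $n$-vertex graph, not necessarily connected, with $\omega_k(G)\le s$. If $k\ge3$, or if $k=2$ and $n\le2s$, then*

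$$\mathrm{ex}_k(n,s)=q\binom s2+\binom b2.$$

*If $n>2s$, then $\mathrm{ex}_2(n,s)\le n(s-1)/2$, with equality whenever $n(s-1)$ is even.*

**Proof.** In the first case, Propositions 3 and 4 give $\mu(G)\le f(n,s)$, and a disjoint union of cliques attains this value. In the second case, the upper bound holds because every degree is at most $s-1$. For odd $s$, it is attained by the graph of Lemma 1.

For even $n$ and even $s$, take the bipartite graph with vertices $u_i,v_i$, $i\in\mathbb Z_{n/2}$, in which $u_i$ is adjacent to $v_i,\dots,v_{i+s-2}$. A 2-club with at least two vertices meets both sides and induces a complete bipartite graph. Suppose it contains $j$ of the $u_i$. Their nonneighbors on the other side form $j$ distinct circular intervals of length $n/2-s+1$. The union of these intervals misses a vertex, so it has at least $n/2-s+j$ elements. The 2-club therefore contains at most $s-j$ of the $v_i$. □

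## 6. Conclusion

We have determined how much edge density helps with the M$k$CP in the worst case, for every fixed $k\ge2$ and $0<\rho<1$. Density $\rho$ forces a $k$-club on a fraction $\varphi_k(\rho)$ of the vertices, and such a $k$-club can be found in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm can guarantee a larger constant fraction, even when the optimum contains nearly all vertices. The stable set bound and the linear relaxation of the chain formulation have the same worst-case ratio $1/\varphi_k(\rho)$. The ease with which dense instances were solved in [3] thus cannot be explained by their density alone. Our hard instances contain a small proportion of vertices of low degree, and we leave open the optimal ratio under a condition on the minimum degree.
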